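# Classification theorem for skew monotone operators in irreducible symmetric spaces of noncompact type

Claude

*Autonomous unpublished manuscript*

**Abstract** In this paper, we study skew operators, that is, everywhere defined operators $A$ from a complete CAT(0) space into its dual space such that $A$ and $-A$ are both monotone. Every isometry $g$ and real number $t$ give a skew operator $x\mapsto[t\,\overrightarrow{g^{-1}x\;gx}]$. We prove, without assuming continuity, that on an irreducible symmetric space of noncompact type every nonconstant skew operator has this form. For operators into the linear dual space we obtain a complete description, which also allows a Euclidean factor. We further show that, on a Hadamard manifold, the resolvents of a single-valued monotone operator satisfying the range condition move only the Euclidean factor. An example in the hyperbolic plane is given.

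**Keywords** Monotone operator · Skew operator · CAT(0) space · Symmetric space · Range condition

**Mathematics Subject Classification** 47H05 · 53C35 · 53C23 · 12H05

## 1 Introduction

A geodesic metric space $(X,d)$ is a CAT(0) space if the function $s\mapsto d^2(\gamma(s),y)-d^2(\gamma(s),\gamma(0))$ is convex for every $y\in X$ and every constant speed geodesic $\gamma$. Hilbert spaces, $\mathbb R$-trees and Hadamard manifolds are complete CAT(0) spaces [6]. The last class contains the irreducible symmetric spaces of noncompact type, such as the real and complex hyperbolic spaces and the positive definite matrices of determinant one.

Berg and Nikolaev [2] studied the quasilinearization
$$\langle\overrightarrow{ab},\overrightarrow{xy}\rangle=\tfrac12\big(d^2(a,y)+d^2(b,x)-d^2(a,x)-d^2(b,y)\big).$$
Ahmadi Kakavandi and Amini [1] used it to define the dual space $X^*$, which consists of the functionals
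$$[t\overrightarrow{ab}]:\ \overrightarrow{xy}\mapsto t\langle\overrightarrow{ab},\overrightarrow{xy}\rangle\qquad(t\in\mathbb R,\ a,b\in X).$$
In a Hilbert space, $[t\overrightarrow{ab}]$ is the vector $t(b-a)$. In general $X^*$ is not closed under addition. Its linear span $X^\diamond$ is the linear dual space of Chaipunya and Kumam [9].

An operator $A$ from $X$ to the subsets of $X^*$, or of $X^\diamond$, is monotone if
$$\langle x^*-y^*,\overrightarrow{yx}\rangle\ge0\qquad(x^*\in Ax,\ y^*\in Ay).$$
Its resolvent $J_\lambda x=\{z:[\frac1\lambda\overrightarrow{zx}]\in Az\}$ then has at most one element. The range condition requires that $\mathbb D(J_\lambda)=X$ for all $\lambda>0$ (see [11]).

In Hilbert spaces the two basic kinds of monotone operators are subdifferentials and skew operators. Both enter the decomposition theory of Borwein and Wiersma [3] and the primal–dual splitting of Briceño-Arias and Combettes [5].

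In CAT(0) spaces, subdifferentials were introduced in [1]. Khatibzadeh and Ranjbar [11] also considered $x\mapsto[\overrightarrow{Tx\,x}]$ for nonexpansive $T$, and verified the range condition for it in flat spaces. Moslemipour et al. [14] studied representations of maximal monotone operators into $X^\diamond$. Recently, Chaipunya [7] used a constant operator on a tripod to show that maximality does not imply the range condition. We have found no study of nonconstant skew operators into $X^*$ or $X^\diamond$ on curved spaces. In the different framework of monotone vector fields [8], the smooth skew fields on a manifold are the Killing fields, but tangent vectors are not elements of $X^*$.

Ugwunnadi, Izuchukwu and Mewomo [17] proposed a Halpern-type proximal point algorithm in CAT(0) spaces. They illustrated it in $\mathbb R^2$ with
$$T(x)=(-x_2,x_1),\qquad A_1(x)=(x_1+x_2,\,x_2-x_1),\qquad A_2(x)=(x_2,-x_1).$$
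The operator $A_2$ is skew, and both operators can be written in terms of the isometry $T$ alone:
$$A_1x=[\overrightarrow{Tx\,x}],\qquad A_2x=[\tfrac12\overrightarrow{Tx\;T^{-1}x}].\tag{1.1}$$
These formulas make sense without a linear structure, and they suggest the following question.

*What are the skew operators of a curved space? Must each nonconstant one come from an isometry, as $A_2$ does?*

In this paper, we answer this question for irreducible symmetric spaces of noncompact type. For an isometry $g$ of $X$ onto itself and $t\in\mathbb R$, put
$$S_{t,g}\,x=[t\,\overrightarrow{g^{-1}x\;gx}].\tag{1.2}$$
This operator is skew in every complete CAT(0) space. We prove that on an irreducible symmetric space of noncompact type, every everywhere defined skew operator into $X^*$ is constant or equals some $S_{t,g}$. For operators into $X^\diamond$, one only has to add finite sums and skew operators of finite rank, and this remains true in the presence of a Euclidean factor (Theorem 3.6).

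We then show that the resolvents in the example of [17], unlike its operators, depend on flatness (Theorem 4.1 and Corollary 4.2). We do not classify skew operators on trees or on nonsymmetric manifolds.

The proof uses two classical ideas. One is the Baire category argument familiar from theorems on separately polynomial functions (compare [16]). The other is Ostrowski's theorem on algebraic relations between integrals [15].

## 2 Preliminary

We collect here the notation and the known results that we need.

Let $\mathcal D(X)$ be the space of functions $c+\sum_i t_i\,d^2(a_i,\cdot)$, where the sum is finite. Let $\mathcal D_0(X)$ be the subspace of functions that have such a representation with $\sum_i t_i=0$. Each $u\in X^\diamond$ has a *potential* $\phi\in\mathcal D_0(X)$, unique up to a constant, such that $\langle u,\overrightarrow{xy}\rangle=\phi(y)-\phi(x)$. This identifies $X^\diamond$ with $\mathcal D_0(X)/\mathbb R$. A potential of $[t\overrightarrow{ab}]$ is $\frac t2(d^2(a,\cdot)-d^2(b,\cdot))$.

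**Definition 2.1** A map $A:X\to X^\diamond$ is *skew* if $\langle Ax-Ay,\overrightarrow{yx}\rangle=0$ for all $x,y\in X$. The *kernel* of $A$ is $\Psi(x,y)=\langle Ax,\overrightarrow{xy}\rangle$.

**Remark 2.2** The kernel determines $A$, and $A$ is skew if and only if $\Psi(x,y)=-\Psi(y,x)$. A multivalued operator with full domain, for which $A$ and $-A$ are monotone, is automatically single-valued. Indeed, every $x^*\in Ax$ satisfies $\langle x^*,\overrightarrow{xy}\rangle=\langle y^*,\overrightarrow{xy}\rangle$ for all $y\in X$ and $y^*\in Ay$.

A function of $(x,y)$ has *finite rank* if it is a finite sum of products $f(x)h(y)$. For a connected real analytic manifold $V$, we write $\mathcal M(V)$ for the field of quotients of real analytic functions on $V$.

In Sections 2 and 3, $Y=G/K$ is an irreducible symmetric space of noncompact type with base point $o$, and $G$ is the identity component of its isometry group. The Lie algebra $\mathfrak g=\mathfrak k\oplus\mathfrak p$ is simple and $K$ is connected. Fix a maximal abelian subspace $\mathfrak a\subset\mathfrak p$, of dimension $r$, and an open Weyl chamber $\mathfrak a^+$. Roots are denoted by $\alpha$ and their multiplicities by $n_\alpha$. The Weyl group $W$ acts irreducibly on $\mathfrak a$ and fixes no nonzero vector.

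Every pair $(a,y)\in Y\times Y$ is $G$-equivalent to $(o,\exp(H)o)$ for a unique $H=\kappa(a,y)\in\overline{\mathfrak a^+}$. The pair is *regular* if $H\in\mathfrak a^+$. Components of vectors in $\mathfrak a$ refer to an orthonormal basis, and partial derivatives on $Y$ refer to the global normal coordinates at $o$.

**Lemma 2.3** (see [10, Chapters V–VII and IX] and [12, Chapter VI, Corollary 6.4])

(i) *We have $d(a,y)=|\kappa(a,y)|$. The function $d^2$ is analytic, and $\kappa$ is analytic on the open set of regular pairs.*

(ii) *For fixed $a$, the points $y$ with $(a,y)$ not regular form the zero set of an analytic function. This set is a finite union of smooth images of manifolds of dimension at most $\dim Y-2$.*

(iii) *Let $K_0$ be the centralizer of $\mathfrak a$ in $K$. The analytic map $\pi:K/K_0\times\mathfrak a\to Y$, $\pi(kK_0,H)=k\exp(H)o$, sends each $K/K_0\times w\mathfrak a^+$, $w\in W$, diffeomorphically onto $\{y:(o,y)\text{ is regular}\}$.*

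(iv) *Put $M(go)=\mathrm{Ad}(g)\mathrm{Ad}(g)^{\top}$, the transpose being taken for the Cartan inner product on $\mathfrak g$. The eigenvalues of $M(a)^{-1}M(y)$ are $e^{2\alpha(\kappa(a,y))}$, counted $n_\alpha$ times, together with $1$. The form $\sum_\alpha n_\alpha\alpha(H)\alpha(H')$ is a positive multiple of $\langle H,H'\rangle$.*

(v) *An isometry between connected open subsets of $Y$ extends to an isometry of $Y$.*

**Lemma 2.4** (Ostrowski [15], Kolchin [13]) *Let $\mathbb R\subset E\subset F$ be fields. Consider a family of derivations $D$ of $F$ that preserve $E$ and have common kernel $\mathbb R$. Suppose that $z_1,\dots,z_n\in F$ are algebraically dependent over $E$ and that $Dz_k\in E$ for all $D$ and $k$. Then a nontrivial real linear combination of the $z_k$ lies in $E$.*

*Proof* We include the proof, since our derivations need not commute. For a polynomial $P$ over $E$, put $\tilde DP=P^D+\sum_k(Dz_k)\partial_kP$, where $P^D$ is obtained by differentiating the coefficients. Then $(\tilde DP)(z)=D(P(z))$.

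Choose $P\ne0$ with $P(z)=0$, of least degree and then with the fewest monomials of top degree. Normalize one top coefficient to $1$. By minimality, $\tilde DP=0$ for every $D$. Since $\tilde D$ commutes with each $\partial_k$, some iterated partial derivative $P_1$ of $P$ has degree one and satisfies $\tilde DP_1=0$ for every $D$. Hence the linear coefficients of $P_1$ are real, and so is $P_1(z)$. □

**Lemma 2.5** [4, Chapter V, §14] *An intermediate field of a finitely generated field extension is finitely generated.*

**Lemma 2.6** [6, II.2.9 and II.2.14] *Let $X$ be a complete CAT(0) space.*

(i) *If an angle of a geodesic triangle equals its comparison angle, then the convex hull of the triangle is isometric to the filled comparison triangle.*

(ii) *If $X$ is the union of the lines parallel to a given line, then $X$ is isometric to a product $\mathbb R\times X'$.*

## 3 Main results

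**Proposition 3.1** *In every complete CAT(0) space, $S_{t,g}$ is skew, with kernel*
$$\Psi_{t,g}(x,y)=\tfrac t2\big(d^2(x,gy)-d^2(gx,y)\big).\tag{3.1}$$
*In a Hilbert space, every skew operator has this form.*

*Proof* Since $d(x,gx)=d(x,g^{-1}x)$ and $d(g^{-1}x,y)=d(x,gy)$, the kernel is (3.1), which is antisymmetric.

Let $A$ be skew on a Hilbert space and put $Rx=Ax-A0$. Then $\langle Rx,x\rangle=0$, and hence $\langle Rx,y\rangle=-\langle x,Ry\rangle$. Thus $R$ is linear, and it is bounded by the closed graph theorem. For $t>\|R\|$, the operator
$$O=\frac R{2t}+\Big(I+\frac{R^2}{4t^2}\Big)^{1/2}$$
is orthogonal and $t(O-O^{-1})=R$. The symmetric part of $I+O^{-1}$ is at least $I$, so there is $w$ with $t(I+O^{-1})w=A0$. For $gx=Ox+w$ we get $t(gx-g^{-1}x)=Ax$. □

In the next three lemmas, $p_1,\dots,p_n$ are distinct points of $Y$ and $\kappa_\nu=\kappa(p_\nu,\cdot)$. We denote by $\Omega$ the set of $y$ for which all the pairs $(p_\nu,y)$ are regular. By Lemma 2.3 (ii), $\Omega$ is open, dense and connected.

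**Lemma 3.2** *Suppose that a real polynomial in the components of $\kappa_1,\dots,\kappa_n$ and their partial derivatives vanishes on a nonempty open subset of $\Omega$. Then, for all $w_1,\dots,w_n\in W$, it vanishes on $\Omega$ after each $\kappa_\nu$ is replaced by $w_\nu\kappa_\nu$.*

*Proof* By analyticity, the given identity holds on $\Omega$. It suffices to replace $\kappa_1$ by $s_\alpha\kappa_1$, where $s_\alpha$ is the reflection in a simple root $\alpha$, since this operation can be repeated. We may assume that $p_1=o$.

For $\nu\ge2$, write $p_\nu=k\exp(H_\nu)o$ with $k\in K$ and $0\ne H_\nu\in\mathfrak a$. Since $WH_\nu$ spans $\mathfrak a$, we may arrange that $\alpha(H_\nu)\neq0$. For generic $H\in\ker\alpha$, no root vanishes on $H-H_\nu$, and so $(p_\nu,\pi(kK_0,H))$ is regular.

The analytic manifold $K/K_0\times\ker\alpha$ is connected. By Lemma 2.3 (ii), regularity with respect to $p_\nu$ therefore holds on a dense open subset of it. Choose a point of this manifold whose image is regular with respect to all $p_\nu$, $\nu\geq 2$, and at which the other simple roots are positive. Let $N$ be a small connected coordinate neighbourhood of this point in $K/K_0\times\mathfrak a$. The functions $\kappa_\nu\circ\pi$, $\nu\ge2$, are analytic on $N$, and
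$$H=\kappa_1\circ\pi\ \text{ on }N\cap\{\alpha>0\},\qquad H=s_\alpha\kappa_1\circ\pi\ \text{ on }N\cap\{\alpha<0\}.$$

By Cramer's rule, the coordinate vector fields of $Y$ pull back under $\pi$ to vector fields with coefficients in $\mathcal M(N)$. Form the given polynomial from these fields and the functions $H,\kappa_2\circ\pi,\dots,\kappa_n\circ\pi$. The result is an element of $\mathcal M(N)$ that vanishes where $\alpha>0$, so it is zero. Its vanishing where $\alpha<0$ is the reflected identity on an open subset of $\Omega$, and hence on $\Omega$. □

For $Z\in\mathfrak g$, write $(Zf)(y)=\frac d{ds}\big|_{s=0}f(\exp(sZ)y)$.

**Lemma 3.3** *Let $V\subset\Omega$ be nonempty, open and connected. Let $\mathcal N$ be the field of elements of $\mathcal M(V)$ that are algebraic over the field generated by $\mathbb R$ and the entries of $M(y)$. Then the components of every $Z\kappa_\nu$ lie in $\mathcal N$, and the $nr$ components of $\kappa_1,\dots,\kappa_n$ are algebraically independent over $\mathcal N$.*

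*Proof* We have
$$M(\exp(sZ)y)=e^{s\,\mathrm{ad}Z}M(y)\big(e^{s\,\mathrm{ad}Z}\big)^{\top}.\tag{3.2}$$
Hence the derivations $Z$ preserve $\mathcal N$. Their common kernel in $\mathcal M(V)$ is $\mathbb R$. By Lemma 2.3 (iv), each component of $\kappa_\nu$ is a real linear combination of logarithms of positive functions $\omega_k\in\mathcal N$. This proves the first assertion.

By Lemma 2.4, it remains to show that $f=\sum_\nu\langle c_\nu,\kappa_\nu\rangle\in\mathcal N$, with $c_\nu\in\mathfrak a$, implies that all $c_\nu=0$. Write $f=\sum_k\beta_k\log\omega_k$, and let $\mathrm{ad}Z$ be nilpotent. Then (3.2) is polynomial in $s$. So, for $y$ in a dense subset of $V$, the restrictions of $f$ and the $\omega_k$ to the curve $\exp(sZ)y$ are algebraic functions of $s$. They extend to meromorphic functions on a common compact Riemann surface. On this surface $df=\sum_k\beta_k\,d\omega_k/\omega_k$ has at most simple poles. Thus $f$ has no poles and is constant along the curve, which gives $Zf=0$ on $V$.

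The nilpotent elements span a nonzero ideal of $\mathfrak g$, hence all of $\mathfrak g$. Therefore $f$ is constant. Lemma 3.2 now gives $\langle c_\nu,w\kappa_\nu\rangle=\langle c_\nu,\kappa_\nu\rangle$ for every $w\in W$. Averaging over $W$ yields $\langle c_\nu,\kappa_\nu\rangle=0$. Since $\kappa_\nu$ is an open map on $\Omega$, we obtain $c_\nu=0$. □

**Lemma 3.4** *Let $c,t_\nu\in\mathbb R$ and $v_\nu\in T_{p_\nu}Y$. Suppose that*
$$c+\sum_\nu\big(t_\nu d^2(p_\nu,y)+\partial_{v_\nu}d^2(p_\nu,y)\big)=0\qquad(y\in Y),$$
*where $\partial_{v_\nu}$ acts on the first variable. Then $c$, all $t_\nu$ and all $v_\nu$ are zero.*

*Proof* Choose $Z_\nu\in\mathfrak g$ whose vector field equals $v_\nu$ at $p_\nu$. By the invariance of $d$, we have $\partial_{v_\nu}d^2(p_\nu,\cdot)=-2\langle\kappa_\nu,Z_\nu\kappa_\nu\rangle$ on $\Omega$. The hypothesis becomes
$$c+\sum_\nu\big(t_\nu|\kappa_\nu|^2-2\langle\kappa_\nu,Z_\nu\kappa_\nu\rangle\big)=0.$$
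This is a polynomial relation over $\mathcal N$, so Lemma 3.3 gives $c=0$, $t_\nu=0$ and $Z_\nu\kappa_\nu=0$. Hence $\partial_{v_\nu}d^2(p_\nu,y)=-2\langle v_\nu,\exp_{p_\nu}^{-1}y\rangle$ vanishes for $y\in\Omega$, and $v_\nu=0$. □

**Theorem 3.5** *Let $Y$ be an irreducible symmetric space of noncompact type. Let $\Psi:Y\times Y\to\mathbb R$ be such that $\Psi(x,\cdot)$ and $\Psi(\cdot,x)$ belong to $\mathcal D(Y)$ for every $x\in Y$. Then there are isometries $g_i$, real numbers $t_i$ and functions $f_k,h_k\in\mathcal D(Y)$ such that*
$$\Psi(x,y)=\sum_{i=1}^pt_i\,d^2(g_ix,y)+\sum_{k=1}^Nf_k(x)h_k(y)\qquad(x,y\in Y).\tag{3.3}$$

*Proof* We divide the proof into six steps.

**Step 1: The coefficients are analytic on an open set.** By Lemma 3.4, for each $x$ we have
$$\Psi(x,\cdot)=\Phi_\zeta:=c+\sum_{i=1}^{e}t_i\,d^2(a_i,\cdot),\qquad\zeta=(c,(t_i),(a_i)),$$
with $t_i\ne0$ and distinct $a_i$, and $\zeta$ is unique up to ordering. For integers $e\ge0$ and $n\ge1$, let $F_{e,n}$ be the set of $x$ for which there are $e$ terms and
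$$|c|\le n,\quad \tfrac1n\le|t_i|\le n,\quad d(o,a_i)\le n,\quad d(a_i,a_{i'})\ge\tfrac1n\quad(i\ne i').$$
These conditions define a compact set of parameters, and each $\Psi(\cdot,y)$ is continuous. Hence $F_{e,n}$ is closed. By Baire's theorem, some $F_{e,n}$ has an interior point $x_0$. Compactness and uniqueness show that, with a suitable ordering, $\zeta(x)\to\zeta(x_0)$ as $x\to x_0$.

By Lemma 3.4, the partial derivatives of $\Phi_\zeta(y)$ with respect to $\zeta$ at $\zeta(x_0)$ are linearly independent functions of $y$. So there are finitely many points $y_k$ such that $\zeta\mapsto(\Phi_\zeta(y_k))_k$ is an analytic diffeomorphism near $\zeta(x_0)$. The functions $\Psi(\cdot,y_k)$ are analytic. Therefore $\zeta(x)$ is analytic on a connected neighbourhood $U$ of $x_0$.

In the same way, there is a connected open set $V$ such that
$$\Psi(\cdot,y)=c'(y)+\sum_js_j(y)\,d^2(b_j(y),\cdot)\qquad(y\in V),$$
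with analytic data, nowhere vanishing $s_j$, and distinct points $b_j(y)$.

**Step 2: An identity over a differential field.** Let $a_1,\dots,a_p$ and $b_1,\dots,b_q$ be the nonconstant maps among the $a_i$ and the $b_j$. Empty families are allowed. Regularity of $(a_i(x),y)$, or of $(b_j(y),x)$, is an open dense condition on $U\times V$. After shrinking $U$ and $V$, we may assume that all these pairs are regular. Put
$$\ell_i(x,y)=\kappa(a_i(x),y),\qquad m_j(x,y)=\kappa(b_j(y),x),$$
and let $\ell=(\ell_1,\dots,\ell_p)$ and $m=(m_1,\dots,m_q)$.

Let $\mathcal R$ be the ring of finite sums of products $f(x)h(y)$, with $f$ analytic on $U$ and $h$ analytic on $V$. Let $L\subset\mathcal M(U\times V)$ be its field of fractions, and let $E$ be the algebraic closure of $L$ in $\mathcal M(U\times V)$. Both fields are closed under partial differentiation.

The entries of $M(a_i(x))^{-1}M(y)$ and $M(b_j(y))^{-1}M(x)$ lie in $\mathcal R$. By Lemma 2.3 (iv), the first partial derivatives of the components of $\ell$ and $m$ therefore lie in $E$. Comparing the two expressions for $\Psi$, we get
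$$\sum_{i=1}^pt_i(x)|\ell_i|^2-\sum_{j=1}^qs_j(y)|m_j|^2\in\mathcal R.\tag{3.4}$$

The maps $a_1,\dots,a_p$ are analytic and nonconstant, so their fibres are nowhere dense. An inductive choice gives the following fact.

(∗) *Every dense open subset of $U$ contains a sequence $(x_n)$, dense in $U$, such that the points $a_i(x_n)$, $1\le i\le p$, $n\geq1$, are pairwise distinct.*

**Step 3: The components of $\ell$ are algebraically independent over $E$, and so are those of $m$.** Otherwise, say for $\ell$, we have $P(\ell)=0$ for a nonzero polynomial $P$ over $\mathcal R$. Its coefficients involve finitely many functions $h_1,\dots,h_e$ of $y$. For $x$ in a dense open subset of $U$, some coefficient is not identically zero in $y$. For such $x$, the $pr$ components of $\ell(x,\cdot)$ are algebraically dependent over $\mathbb R(h_1,\dots,h_e)$.

Choose such points $x_1,\dots,x_n$ as in (∗), with $n>e$. The field
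$$\mathbb R\big(h_1,\dots,h_e,\ell(x_1,\cdot),\dots,\ell(x_n,\cdot)\big)$$
has transcendence degree at most $e+n(pr-1)<npr$ over $\mathbb R$. This contradicts Lemma 3.3. The argument for $m$ is symmetric.

**Step 4: The weights $t_1,\dots,t_p$ are constant, and $m=C\ell$ for a constant invertible matrix $C$.** Adjoin to $\ell$ a family $z$ of components of $m$ so as to obtain a basis, modulo $E$, of the real span of all components of $\ell$ and $m$. By Lemma 2.4, the family $(\ell,z)$ is algebraically independent over $E$. Write
$$m=C\ell+C'z+\varepsilon,$$
where $C$ and $C'$ are real matrices and $\varepsilon$ has entries in $E$. By Step 3, the matrix $\hat C=(C\ \ C')$ has full row rank.

Let $D_1(x)$ and $D_2(y)$ be the invertible diagonal matrices in which each $t_i(x)$, respectively each $s_j(y)$, occurs $r$ times. Comparing the terms of degrees two and one in $(\ell,z)$ in (3.4), we obtain
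$$\hat C^{\top}D_2\hat C=\begin{pmatrix}D_1&0\\0&0\end{pmatrix},\qquad\hat C^{\top}D_2\,\varepsilon=0.$$
Since $\hat C^{\top}D_2$ is injective, $C'=0$ and $\varepsilon=0$. Thus $m=C\ell$, the matrix $C$ is surjective, and $D_1(x)=C^{\top}D_2(y)C$. The last identity shows that $C$ is also injective and that $D_1$ does not depend on $x$.

**Step 5: For each $i\le p$ there are $j\le q$ and a constant $\rho>0$ such that**
$$d(b_j(y),x)=\rho\,d(a_i(x),y)\qquad\text{on }U\times V.\tag{3.5}$$

Write $m_j=C_j\ell$ with $C_j:\mathfrak a^p\to\mathfrak a$, and put $Q(\xi,\eta)=\langle C_j\xi,C_j\eta\rangle$. We claim that $Q$ is invariant under $W^p$. Let $\partial$ and $\partial'$ be partial derivatives in $y$ of positive order, and put
$$\theta=Q(\partial\ell,\partial'\ell)=\langle\partial m_j,\partial'm_j\rangle.$$

By Lemma 2.3 (iv), $\theta$ is a constant multiple of $\sum_k(\partial\log\omega_k)(\partial'\log\omega_k)$. Here $\omega_k$ runs over the eigenvalues of $M(b_j(y))^{-1}M(x)$, with multiplicity. These eigenvalues generate a Galois extension of $L$. Its automorphisms permute the $\omega_k$, preserving multiplicities. They also commute with differentiation, because a derivation extends uniquely to an algebraic extension. Hence $\theta\in L$.

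Consequently there are functions $h_1,\dots,h_e$ on $V$ such that $\theta(x,\cdot)\in\mathbb R(h_1,\dots,h_e)$ for all $x$ in a dense open subset of $U$. Choose $(x_n)$ in this subset as in (∗), and put $\theta_n=\theta(x_n,\cdot)$. By Lemma 2.5, there is $n_0$ such that every $\theta_n$ lies in $\mathbb R(\theta_1,\dots,\theta_{n_0})$. So, for $n>n_0$, there are real polynomials $P_1,P_2$ with
$$\theta_n\,P_1(\theta_1,\dots,\theta_{n_0})=P_2(\theta_1,\dots,\theta_{n_0}),\qquad P_1(\theta_1,\dots,\theta_{n_0})\not\equiv0.$$

Let $w\in W^p$. Apply Lemma 3.2 to this identity, replacing $\ell(x_n,\cdot)$ by $w\ell(x_n,\cdot)$ and leaving $\ell(x_k,\cdot)$ unchanged for $k\le n_0$. We obtain
$$Q(w\,\partial\ell,w\,\partial'\ell)=Q(\partial\ell,\partial'\ell)\tag{3.6}$$
on $\{x_n\}\times V$ for all $n>n_0$. By density, (3.6) holds on $U\times V$.

At a fixed point $(x,y)$, the vectors $\partial\ell(x,y)$ span $\mathfrak a^p$ as $\partial$ varies. Indeed, otherwise a nontrivial linear combination of the components of $\ell(x,\cdot)$ would be constant, contrary to Lemma 3.3. So (3.6) proves the claim.

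Since $W$ is irreducible and fixes no nonzero vector, invariance gives $Q(\xi,\xi)=\sum_ic_i|\xi_i|^2$ with $c_i\ge0$. The form $Q$ has rank $r$, so exactly one $c_i$ is nonzero. As $C$ is injective, every $i$ occurs for some $j$. Since $|m_j|^2=Q(\ell,\ell)$, this proves (3.5).

**Step 6: Conclusion.** Both distances in (3.5) are positive. Taking gradients in $x$ gives
$$1=\rho\,\big|(da_i)_x^{\top}v\big|,$$
where $v$ is the unit vector at $a_i(x)$ pointing towards $y$. As $y$ varies in $V$, the vector $v$ ranges over an open subset of the unit sphere. Hence $\rho\,(da_i)_x$ is a linear isometry for every $x\in U$, and $a_i$ is a local homothety. The scalar curvature of $Y$ is a nonzero constant, so $\rho=1$. By Lemma 2.3 (v) and analyticity, $a_i$ is the restriction of an isometry $g_i$ of $Y$.

Put $\Psi_0(x,y)=\Psi(x,y)-\sum_{i\le p}t_i\,d^2(g_ix,y)$. The remaining maps $a_i$ are constant. So, for $x\in U$, the functions $\Psi_0(x,\cdot)$ lie in one finite-dimensional subspace of $\mathcal D(Y)$. Choose a basis $h_1,\dots,h_N$ of this subspace and points $y_1,\dots,y_N$ with $h_k(y_l)=\delta_{kl}$. Then
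$$\Psi_0(x,y)=\sum_k\Psi_0(x,y_k)\,h_k(y)\qquad(x\in U,\ y\in Y).$$
Since $d(g_ix,y)=d(x,g_i^{-1}y)$, each $\Psi_0(\cdot,y)$ belongs to $\mathcal D(Y)$ and is therefore analytic. The identity thus holds for all $x\in Y$, which gives (3.3). □

By Lemma 3.4, each $u\in Y^\diamond$ has a potential $\frac12\sum_a\tau_a\,d^2(a,\cdot)$ with uniquely determined *weights* $\tau_a$, whose sum is zero. We call the finite set $\{a:\tau_a\ne0\}$ the *support* of $u$. The elements of $Y^*$ are exactly those whose support has at most two points.

**Theorem 3.6** *Let $Y$ be an irreducible symmetric space of noncompact type.*

(i) *Let $X=\mathbb R^k\times Y$, where $k\ge0$, and fix $o\in X$. A map $A:X\to X^\diamond$ is skew if and only if*
$$Ax=\sum_{i=1}^nS_{t_i,g_i}x+u_0+\sum_{j,l=1}^N\sigma_{jl}\langle u_j,\overrightarrow{ox}\rangle\,u_l\tag{3.7}$$
*for some isometries $g_i$ of $X$, real numbers $t_i$, elements $u_0,\dots,u_N\in X^\diamond$ and an antisymmetric real matrix $(\sigma_{jl})$.*

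(ii) *A map $A:Y\to Y^*$ is skew if and only if it is constant or $A=S_{t,g}$ for some $t\ne0$ and some isometry $g$ with $g^2\ne I$. In the second case, $(t,g)$ is unique up to replacing it by $(-t,g^{-1})$.*

*Proof* (i) Operators of the form (3.7) are skew by Proposition 3.1 and the antisymmetry of $\sigma$. Conversely, let $A$ be skew, with kernel $\Psi$. Then $\Psi(x,\cdot)=-\Psi(\cdot,x)\in\mathcal D_0(X)$ for all $x$.

Every element of $\mathcal D_0(X)$ is the sum of a linear function on $\mathbb R^k$ and an element of $\mathcal D_0(Y)$. Let $P$ be the projection of $X$ onto $\{0\}\times Y$. Then $\Psi(x,y)-\Psi(x,Py)$ is linear in the Euclidean component of $y$ and does not depend on its other component, so it has finite rank. The same holds for $\Psi(x,Py)-\Psi(Px,Py)$, with $x$ in place of $y$.

Apply Theorem 3.5 to the restriction of $\Psi$ to $Y\times Y$, and extend the resulting isometries by the identity on $\mathbb R^k$. Using $\Psi(x,y)=\frac12(\Psi(x,y)-\Psi(y,x))$ and (3.1), we obtain
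$$\Psi=\sum_i\Psi_{t_i,g_i}+\Psi_1$$
for suitable real $t_i$, where $\Psi_1$ is antisymmetric and has finite rank.

The functions $\Psi_1(x,\cdot)$, together with the constants, span a finite-dimensional subspace of $\mathcal D_0(X)$. Choose a basis $h_0=1,h_1,\dots,h_N$ of it with $h_j(o)=0$ for $j\ge1$. By antisymmetry,
$$\Psi_1(x,y)=\sum_{j,l=0}^N\sigma_{jl}\,h_j(x)h_l(y),\qquad\sigma_{jl}=-\sigma_{lj}.$$
For $j\ge1$, let $u_j\in X^\diamond$ have potential $h_j$, and put $u_0=\sum_{l\ge1}\sigma_{0l}u_l$. This gives (3.7).

(ii) Only necessity and uniqueness need proof. Write $A$ in the form (3.7), and denote the sum of the last two terms by $Rx$. We have $S_{t,g}=S_{-t,g^{-1}}$, and $S_{t,g}=0$ when $g^2=I$. After collecting terms, we may therefore assume that all $t_i\neq0$ and that the $2n$ isometries $g_i^{\pm1}$ are distinct.

The support of $Rx$ lies in a finite set $\Lambda$ independent of $x$, and its weights $\tau_a(x)$, $a\in\Lambda$, are analytic in $x$. For $x$ in a dense open set, the points $g_i^{\pm1}x$ are distinct and lie outside $\Lambda$, and every $\tau_a\not\equiv0$ is nonzero at $x$. Counting the support of $Ax\in Y^*$ at such a point gives
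$$2n+\#\{a\in\Lambda:\tau_a\not\equiv0\}\le2.$$

**Case 1:** $n=1$. Then $R=0$ and $A=S_{t_1,g_1}$.

**Case 2:** $n=0$. Since the weights sum to zero, $Ax=f(x)[\overrightarrow{ab}]$ with $a\ne b$ and $f$ analytic. Skewness gives
$$(f(x)-f(y))\,\langle\overrightarrow{ab},\overrightarrow{yx}\rangle=0.$$
For fixed $x$, the second factor is a nonconstant analytic function of $y$. Hence $f$ is constant, and so is $A$.

Finally, suppose that $S_{t,g}=S_{t',g'}\neq0$. Choose a point at which distinct members of $\{g^{\pm1},g'^{\pm1}\}$ take distinct values. Comparing the weights at this point gives $(t',g')=(t,g)$ or $(t',g')=(-t,g^{-1})$. □

Taking $Y=SL(n,\mathbb R)/SO(n)$ and $k=1$ in Theorem 3.6 (i), we obtain the following result.

**Corollary 3.7** *Let $X$ be the cone of positive definite $n\times n$ matrices, $n\geq2$, with its affine-invariant metric. Then the skew operators $X\to X^\diamond$ are exactly the operators (3.7).*

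**Remark 3.8** Theorem 3.6 (ii) does not extend to $\mathbb R\times Y$. Let $a\ne b$ in $Y$, and let $\phi$ be a potential of $[\overrightarrow{ab}]$. Define
$$A(s,y)=\big[s\,\overrightarrow{(0,a)\,(-\phi(y)/s,\,b)}\big]\quad(s\ne0),\qquad A(0,y)=\big[\overrightarrow{(0,a)\,(-\phi(y),\,a)}\big].$$
The kernel of $A$ is $s\phi(y')-s'\phi(y)$, so $A$ is skew. Its $Y$-component $[s\overrightarrow{ab}]$ depends on $s$. This is impossible for a constant operator. It is also impossible for $S_{t,g}$, since the isometries of $\mathbb R\times Y$ act factorwise.

## 4 Application and numerical example

### 4.1 Application to the range condition

Proximal point algorithms such as that of [17] require the range condition. The operators (1.1) are single-valued, and the next result shows how restrictive this is on a manifold.

**Theorem 4.1** *Let $X=\mathbb R^k\times X_0$ be a finite-dimensional Hadamard manifold, where $X_0$ has no Euclidean factor. Let $A:X\to2^{X^*}$ be monotone and satisfy the range condition. Suppose that every $Ax$ is at most countable. Then there is a maximal monotone operator $B$ on $\mathbb R^k$ such that*
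$$J_\lambda(h,y)=\big((I+\lambda B)^{-1}h,\ y\big)\qquad(\lambda>0,\ h\in\mathbb R^k,\ y\in X_0).$$
*In particular, if $k=0$, then every resolvent of $A$ is the identity.*

*Proof* Suppose that $z=J_\lambda x\ne x$. Let $\gamma:\mathbb R\to X$ be the geodesic with $\gamma(0)=z$ and $\gamma(\lambda)=x$, and put $v=\gamma'(0)$. For $w\in X$, the function
$$f_w(s)=\langle\overrightarrow{z\gamma(s)},\overrightarrow{zw}\rangle=\tfrac12\big(s^2|v|^2+d^2(z,w)-d^2(\gamma(s),w)\big)$$
is concave and vanishes at $0$.

Let $s\ge\lambda$ and $w=J_s\gamma(s)$. Monotonicity, applied to $[\frac1\lambda\overrightarrow{zx}]\in Az$ and $[\frac1s\overrightarrow{w\gamma(s)}]\in Aw$, gives
$$d^2(w,z)\le f_w(s)-\frac s\lambda f_w(\lambda)\le0.$$
Thus $[\frac1s\overrightarrow{z\gamma(s)}]\in Az$ for all $s\ge\lambda$.

For any $w\in X$, the continuous function $f_w(s)/s$ therefore takes only countably many values on $[\lambda,\infty)$, so it is constant there. By concavity, $f_w(s)=sf_w'(0)$ for all $s\ge0$. Since $f_w'(0)=\langle v,\exp_z^{-1}w\rangle$, this means that
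$$d(\gamma(s),w)=|sv-\exp_z^{-1}w|\qquad(s\ge0,\ w\in X).$$

By Lemma 2.6 (i), $\exp_z$ is isometric on each nondegenerate triangle of $T_zX$ with vertices $0$, $sv$ and $\xi$, where $s>0$. Any two points of an open half-plane bounded by $\mathbb Rv$ lie in one such triangle. So $\exp_z$ is isometric on every closed half-plane bounded by $\mathbb Rv$, and $X$ is a union of lines parallel to $\gamma$.

If the projection of $\gamma$ to $X_0$ were nonconstant, then $X_0$ would be a union of lines parallel to that projection. This is excluded by Lemma 2.6 (ii). Hence $J_\lambda$ preserves the $X_0$-component.

Let the graph of $B$ consist of all pairs $(h',(h-h')/\lambda)$ such that $J_\lambda(h,y)=(h',y)$ for some $\lambda>0$ and $y\in X_0$. The functional $[\frac1\lambda\overrightarrow{(h',y)(h,y)}]$ acts as the Euclidean vector $(h-h')/\lambda$. So $B$ is monotone, because $A$ is. Each $I+\lambda B$ is surjective by the range condition. Hence $B$ is maximal monotone and $h'=(I+\lambda B)^{-1}h$. □

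The theorem does not extend to all complete CAT(0) spaces. On a tripod with vertex $o$, the single-valued monotone operator $x\mapsto[\overrightarrow{ox}]$ satisfies the range condition. Its resolvent sends $x$ to the point of $[o,x]$ at distance $d(o,x)/(1+\lambda)$ from $o$.

For the operators of (1.1) and (1.2) we can be more precise. Here $F(\cdot)$ denotes the set of fixed points.

**Corollary 4.2** *Let $Y$ be an irreducible symmetric space of noncompact type, and let $\lambda>0$.*

(i) *If $T:Y\to Y$ is nonexpansive and $Ax=[\overrightarrow{Tx\,x}]$, then $\mathbb D(J_\lambda)=F(T)$.*

(ii) *If $A=S_{t,g}$ with $t\ne0$, then $\mathbb D(J_\lambda)=F(g^2)$.*

*Proof* Suppose that $[\frac1\lambda\overrightarrow{zx}]=Az$ with $x\ne z$. Then $Az\ne0$, and its weight at $z$ is $1/\lambda>0$. In (i), a nonzero $Az$ has weight $-1$ at $z$. In (ii), $Az\neq0$ forces $g^{\pm1}z\ne z$, so the weight at $z$ is $0$. Both cases are contradictory. Hence $\mathbb D(J_\lambda)=A^{-1}(0)$, which is $F(T)$ in (i) and $F(g^2)$ in (ii). □

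### 4.2 Numerical example

We transfer the example of [17] to the hyperbolic plane $\mathbb H^2$ of curvature $-1$. Use polar coordinates $(\varrho,\vartheta)$ about $o$, let $T(\varrho,\vartheta)=(\varrho,\vartheta+\pi/2)$, and define $A_1$ and $A_2$ by (1.1).

Then $A_1$ is monotone by the Cauchy–Schwarz inequality for quasilinearization [2]. The operator $A_2=S_{1/2,T^{-1}}$ is skew, with kernel
$$\Psi(x,y)=\tfrac14\big(d^2(Tx,y)-d^2(x,Ty)\big).$$
Take $\cosh\varrho=2$, $x=(\varrho,0)$ and $y=(\varrho,\vartheta)$. The hyperbolic law of cosines gives
$$\Psi(x,y)=\tfrac14\big(\operatorname{arcosh}^2(4-3\sin\vartheta)-\operatorname{arcosh}^2(4+3\sin\vartheta)\big).$$
For points with the same polar coordinates in $\mathbb R^2$, the kernel of $A_2$ is $-\varrho^2\sin\vartheta$. Rounded values are as follows.

| $\vartheta$ | $0$ | $\pi/6$ | $\pi/3$ | $\pi/2$ |
|---|---|---|---|---|
| $\mathbb H^2$ | $0$ | $-0.814$ | $-1.468$ | $-1.734$ |
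| $\mathbb R^2$ | $0$ | $-0.867$ | $-1.502$ | $-1.734$ |

In both planes,
$$\sum_{k=0}^3\Psi(T^{-k}x,T^{-k-1}x)=4\varrho^2>0.$$
So $A_2$ is not contained in any subdifferential, since for a subdifferential this sum would be nonpositive.

In both planes, $o$ is the only common zero of $A_1$ and $A_2$ and the only fixed point of $T$. In $\mathbb R^2$, the two resolvents are defined everywhere [17]. In $\mathbb H^2$, Corollary 4.2 shows that each of them is defined only at $o$.
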